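\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{On the Number of Connected Components of the\\Set of Stabilizing Output Feedback Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the connected components of the set of stabilizing static output feedback gains, in continuous and discrete time, for linear systems with $n$ states, $m\le n$ inputs and $p\le n$ outputs. No structure is imposed on the gain. With $M=\max\{m,p\}$, we prove that the largest possible number of components lies between $(n/(36M))^{mp}$ and $(22n/M)^{mp}$. The upper estimate follows from an explicit bound that reduces, for $m=p=1$, to the bound $\ceil{n/2}$ of Bu, Mesbahi and Mesbahi. For the lower estimate we construct, for every integer $r\ge1$, an open set of controllable and observable systems with $6(r+1)(m+p-1)$ states and at least $r^{mp}$ bounded components. In particular, the worst case over all systems with $n$ states is $2^{\Theta(n^2)}$.
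\end{abstract}

\section{Introduction}
A design method that adjusts a feedback gain continuously, while keeping the loop stable, never leaves the connected component of the stabilizing set in which it starts. The number of components is therefore the number of initial gains that such a method needs in order to visit the whole set. For state feedback one initial gain is enough. For output feedback, Bu, Mesbahi and Mesbahi~\cite{BMM} proved that a single-input-single-output (SISO) system with $n$ states has at most $\ceil{n/2}$ components, in both continuous and discrete time. Their proof follows the root locus, and so depends on the gain being a scalar. We ask what replaces $\ceil{n/2}$ for multiple-input-multiple-output (MIMO) systems.

Several lines of work bear on this question. Gryazina and Polyak~\cite{Gry,GP} used $D$-decomposition to bound the number of stability regions of families with one or two parameters. Feng and Lavaei~\cite{FL} found examples with $2^{n-1}$ components when the gain is restricted to a linear subspace, and~\cite{BMM2} gives examples of this kind with $2^{\floor{n/2}}$ components, also in discrete time. For unconstrained gains, the closest constructions appear in the recent proofs that static output feedback stabilization is NP-hard~\cite{Lof,ACNT,BS,Liu}. In particular, Barkai and Shames~\cite{BS} and Liu~\cite{Liu} confine each entry of a single-input gain to two intervals, at the price of a fixed number of states per entry. Such building blocks lead to $2^{\Omega(n)}$ components, and we are not aware of any faster growth established for unconstrained gains. In the other direction, the boundary of the stabilizing set lies in a hypersurface of degree $O(n\min\{m,p\})$, where $m$ and $p$ are the numbers of inputs and outputs. General results of real algebraic geometry~\cite{Mil,War} then bound the number of components by $(O(n\min\{m,p\}))^{mp}$, which is $2^{O(n^2\log n)}$ in the worst case.

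In this paper we determine the largest number $N(n,m,p)$ of components up to an absolute constant in the base of the exponential. For all $1\le m,p\le n$, and in both time domains, we show that
\begin{equation}\label{eq:main}
\left(\frac{n}{36\max\{m,p\}}\right)^{mp}\le N(n,m,p)\le\left(\frac{22\,n}{\max\{m,p\}}\right)^{mp};
\end{equation}
see Theorems~\ref{thm:H} and~\ref{thm:S}. The base of the upper bound is smaller than the general one by a factor of order $mp$. It is derived from an explicit binomial sum, which gives exactly $\ceil{n/2}$ when $m=p=1$, so the theorem of~\cite{BMM} is a special case. For fixed $m$ and $p$ the number of components is of order $n^{mp}$ in the worst case. When $m$ and $p$ are free, the worst case is $2^{\Theta(n^2)}$. We do not determine the best constants in~\eqref{eq:main}.

The main difficulty is the lower bound when $mp$ is much larger than $n$. Stability depends on the gain only through the $n$ coefficients of the characteristic polynomial, and there are too few states to devote even one to each entry of the gain. Our construction scales the entry in position $(a,b)$ by $\varepsilon^{ab}$. Each antidiagonal of the gain then acts, through the product of its entries, on modes of its own time scale. Keeping one such product away from zero keeps all of its factors away from zero. In this way $O(m+p)$ states prevent every one of the $mp$ entries from crossing a prescribed value.

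Notation and tools are collected in \S\ref{sec:prelim}. We treat Hurwitz stabilizing gains in \S\ref{sec:H}, first the upper bound and then the construction. The corresponding results for Schur stabilizing gains are in \S\ref{sec:S}, and \S\ref{sec:conc} concludes the paper.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $\bb M_n(\bb R)$ for the real $n\times n$ matrices, $\otimes$ for the Kronecker product, and $i$ for the imaginary unit. For a square matrix $X$, real or complex, $\alpha(X)$ is the largest real part and $\rho(X)$ the largest modulus of an eigenvalue. Both are continuous in $X$. The number of connected components of a set $\ca U$ is $b_0(\ca U)$. All constants hidden in the symbol $\Theta$ are absolute.

A real triplet $(A,B,C)\in\bb M_n(\bb R)\times\bb R^{n\times m}\times\bb R^{p\times n}$ defines the continuous time system $\dot{\bf x}=A{\bf x}+B{\bf u}$, ${\bf y}=C{\bf x}$, and the discrete time system ${\bf x}(k+1)=A{\bf x}(k)+B{\bf u}(k)$, ${\bf y}(k)=C{\bf x}(k)$. The feedback ${\bf u}=-K{\bf y}$ gives the closed-loop matrix $A_K=A-BKC$. The sets of Hurwitz and Schur stabilizing gains are
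\[
\ca H=\{K\in\bb R^{m\times p}:\alpha(A_K)<0\},\qquad
\ca S=\{K\in\bb R^{m\times p}:\rho(A_K)<1\}.
\]
Both are open. We let $N_{\ca H}(n,m,p)$ and $N_{\ca S}(n,m,p)$ be the suprema of $b_0(\ca H)$ and $b_0(\ca S)$ over all real triplets of the given dimensions, and we put
\[
q=\min\{m,p\},\qquad M=\max\{m,p\}.
\]
We assume $1\le m,p\le n$ throughout.\footnote{Larger $m$ or $p$ produce no additional components. If $m>n$, write $B=B'B''$ with $B'\in\bb M_n(\bb R)$ and $B''$ of full row rank. The stabilizing set is then the preimage of that of $(A,B',C)$ under the surjective linear map $K\mapsto B''K$. The case $p>n$ is symmetric.}

Besides Sard's theorem, we use the following two classical results. The first is a consequence of Rouch\'e's theorem.

\begin{theorem}[Hurwitz; see~\cite{Con}]\label{thm:zeros}
Suppose that holomorphic functions $G_k$ converge locally uniformly on a domain in $\bb C$ to $G\not\equiv0$, and let $\sigma$ be a zero of $G$ of multiplicity $j$. Then each sufficiently small disk around $\sigma$ contains exactly $j$ zeros of $G_k$, counted with multiplicity, for all large $k$.
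\end{theorem}

\begin{theorem}[Multihomogeneous B\'ezout bound~\cite{MS}]\label{thm:bezout}
Consider $d_1+d_2+d_3$ multihomogeneous equations on the product $\bb P^{d_1}\times\bb P^{d_2}\times\bb P^{d_3}$ of complex projective spaces, the $j$th having multidegree $(a_j,b_j,c_j)$. The number of isolated solutions is at most the coefficient of $\zeta_1^{d_1}\zeta_2^{d_2}\zeta_3^{d_3}$ in $\prod_j(a_j\zeta_1+b_j\zeta_2+c_j\zeta_3)$.
\end{theorem}

Our upper bounds are expressed through the integers
\begin{equation}\label{eq:delta}
\delta_j(D)=\sum_{b=0}^{j-1}\binom{D}{j-b}\binom{D-1}{b}\binom{j-1}{b},
\qquad
\Delta(d,D)=\sum_{j=1}^{d}\delta_j(D).
\end{equation}

\begin{observation}\label{obs:size}
We have $\Delta(1,D)=D$, and $1+\Delta(d,D)\le(4eD/d)^d$ for $1\le d\le 2D$.
\end{observation}
\begin{proof}
The first claim is immediate. Vandermonde's identity gives $\delta_j(D)\le2^j\binom{2D}{j}$. Hence $1+\Delta(d,D)\le 2^d\sum_{j=0}^d\binom{2D}{j}\le2^d(2eD/d)^d$.
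\end{proof}

The next observation limits the directions in which the stabilizing sets can be unbounded.

\begin{observation}\label{obs:affine}
Either $\det(sI-A_K)$ does not depend on $K$, or there is a nonconstant affine function of $K$ that is positive on $\ca H$ and bounded on $\ca S$.
\end{observation}
\begin{proof}
We have $\det(sI-A_K)=\det(sI-A)\det(I+KC(sI-A)^{-1}B)$. If $CA^{j-1}B=0$ for $j=1,\dots,n$, the last factor equals one. Otherwise, let $j$ be the least index with $CA^{j-1}B\ne0$. As $s\to\infty$, the last factor is $1+\tr(KCA^{j-1}B)s^{-j}+O(s^{-j-1})$. The coefficient of $s^{n-j}$ in $\det(sI-A_K)$ is therefore a nonconstant affine function of $K$. The coefficients of a real monic Hurwitz polynomial are positive, and those of a monic Schur polynomial of degree $n$ are at most $2^n$ in modulus.
\end{proof}

Lower bounds will be certified as follows. We say that a triplet has $N$ \emph{Hurwitz enclosures} if there are $N$ pairwise disjoint compact subsets of $\bb R^{m\times p}$, each of which contains a gain with $\alpha(A_K)<0$ and has $\alpha(A_K)>0$ on its whole boundary. \emph{Schur enclosures} are defined with $\rho(A_K)-1$ in place of $\alpha(A_K)$.

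\begin{observation}\label{obs:encl}
If some triplet has $N$ Hurwitz enclosures, then there is a nonempty open set of controllable and observable triplets of the same dimensions, with $B$ and $C$ of full rank, for which $\ca H$ has at least $N$ bounded components. The same holds for Schur enclosures and $\ca S$.
\end{observation}
\begin{proof}
A connected set of stabilizing gains that meets an enclosure misses its boundary, and hence lies inside it. So each enclosure contains a component. The defining inequalities are strict and are imposed on compact sets, so they persist under small perturbations of $(A,B,C)$. Finally, the controllable and observable triplets with $B$ and $C$ of full rank form an open dense set.
\end{proof}

\section{Components of the Set of Hurwitz Stabilizing Feedback Gains}\label{sec:H}
In this section we show that (a) $\ca H$ has at most $\frac12(1+\Delta(mp,nq))$ components, (b) it can have $r^{mp}$ bounded components as soon as $n\ge6(r+1)(m+p-1)$, and (c) these two bounds have the same order of growth in the sense of~\eqref{eq:main}.

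\subsection{An upper bound on the number of components of $\ca H$}
We count the extrema of a linear function on a smooth hypersurface, and treat unbounded components by slicing. This scheme is classical~\cite{Mil,War}. The saving over the general bounds comes from the choice of hypersurface. It is a level set of a function that can be evaluated by solving one linear system, so the extrema satisfy bilinear equations.

\begin{proposition}\label{prop:count}
Let $d,D\ge1$, let $L:\bb R^d\to\bb M_D(\bb R)$ and $v:\bb R^d\to\bb R^D$ be affine maps, and let $c\in\bb R^D$. Let $\ca U\subseteq\bb R^d$ be an open set on which $L$ is invertible, and put $f=c^\top L^{-1}v$. Assume that
\begin{enumerate}
\item the set $\{x\in\ca U:f(x)\le R\}$ is closed in $\bb R^d$ for every $R\in\bb R$;
\item some nonconstant affine function $\varphi$ is bounded from below on $\ca U$.
\end{enumerate}
Then $2b_0(\ca U)\le\kappa+\Delta(d,D)$, where $\kappa=0$ if $\varphi$ is bounded on $\ca U$, and $\kappa=1$ otherwise.
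\end{proposition}
\begin{proof}
We use induction on $d$. Let $\ca U_1,\dots,\ca U_N$ be distinct components of $\ca U$. By Sard's theorem there is a regular value $R$ of $f|_{\ca U}$ so large that each $\ca U_j$ contains a point with $f<R$. The sets $\Sigma_j=\{x\in\ca U_j:f(x)\le R\}$ are closed in $\bb R^d$ and have nonempty interior. The set $\Gamma=\{x\in\ca U:f(x)=R\}$ is a smooth hypersurface, possibly empty.

\emph{Choice of a direction.} Let $\ca B_j$ be the convex cone of vectors $z$ for which $z^\top x$ is bounded from above on $\Sigma_j$. Choose a unit vector $z$ such that
\begin{itemize}
\item $z$ and $-z$ are regular values of the Gauss map $\nabla f/\|\nabla f\|$ of $\Gamma$;
\item neither $z$ nor $-z$ lies on the boundary of any $\ca B_j$;
\item if $d\ge2$, then $z$ is not parallel to $\nabla\varphi$.
\end{itemize}
For $d=1$ we take $z=1$. For $d\ge2$ almost every unit vector will do, by Sard's theorem and because the boundary of a convex set has measure zero. After a rotation, $z$ is the last coordinate vector.

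\emph{Counting tangencies.} Let $\ca Z$ be the set of $x\in\ca U$ with
\begin{equation}\label{eq:tangent}
f(x)=R,\qquad\partial_1f(x)=\dots=\partial_{d-1}f(x)=0 .
\end{equation}
We claim that $|\ca Z|\le\delta_d(D)$. We may assume that $\ca Z\neq\emptyset$. At a point of $\ca Z$ we have $\partial_df\ne0$; in particular $c\ne0$. The differential of the Gauss map there is a nonzero multiple of $(\partial_a\partial_bf)_{a,b<d}$, so this matrix is nonsingular. The Jacobian of~\eqref{eq:tangent} is therefore nonsingular, and each point of $\ca Z$ is an isolated solution of~\eqref{eq:tangent} in $\bb C^d$.

Let $w_1,\dots,w_{D-1}$ be a basis of the orthogonal complement of $c$. Consider the equations
\begin{equation}\label{eq:lift}
\begin{aligned}
L(x)y&=v(x),\\
\mu^\top L(x)w_k&=0 &&(1\le k\le D-1),\\
\mu^\top\big(\partial_av-(\partial_aL)y\big)&=0 &&(1\le a\le d-1),
\end{aligned}
\end{equation}
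where $x\in\bb C^d$, $y$ ranges over the affine hyperplane $c^\top y=R$ of $\bb C^D$, and $[\mu]\in\bb P^{D-1}$. Suppose that $\det L(x)\ne0$. The first line says that $y=L^{-1}v$ and $f(x)=R$. The second says that $\mu^\top$ is proportional to $c^\top L^{-1}$. Since $\partial_af=c^\top L^{-1}(\partial_av-(\partial_aL)L^{-1}v)$, the third then says that $\partial_af=0$ for $a<d$. Thus distinct points of $\ca Z$ give distinct isolated solutions of~\eqref{eq:lift}.

The derivatives $\partial_av$ and $\partial_aL$ are constant. After homogenization in $x$ and in $y$, the three lines of~\eqref{eq:lift} therefore have multidegrees $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ on $\bb P^d\times\bb P^{D-1}\times\bb P^{D-1}$. By Theorem~\ref{thm:bezout}, $|\ca Z|$ is at most the coefficient of $\zeta_1^d\zeta_2^{D-1}\zeta_3^{D-1}$ in
\[
(\zeta_1+\zeta_2)^D(\zeta_1+\zeta_3)^{D-1}(\zeta_2+\zeta_3)^{d-1}.
\]
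If the second factor contributes $\zeta_1^b$, then the first must contribute $\zeta_1^{d-b}$ and the third $\zeta_3^b$. The coefficient is thus $\delta_d(D)$, which proves the claim.

\emph{Counting components.} Fix $j$, and suppose first that $x_d$ is bounded from above on $\Sigma_j$. Then $z$ is an interior point of $\ca B_j$. So for some $\eta>0$, all the functions $x_d\pm\eta x_a$, $1\le a\le d$, are bounded from above on $\Sigma_j$. It follows that the sets $\Sigma_j\cap\{x_d\ge t\}$ are compact, and $x_d$ attains its maximum on $\Sigma_j$. A maximizer cannot lie in the open set where $f<R$. It lies on $\Gamma$, and hence in $\ca Z$. If instead $x_d$ is unbounded from above on $\Sigma_j$, then the connected set $\ca U_j$ meets the hyperplane $x_d=t$ for all large $t$.

The same alternative holds for $-x_d$. A maximizer and a minimizer of $x_d$ on $\Sigma_j$ are distinct, since $\Sigma_j$ has interior points. Summing over $j$, we obtain for all large $t$
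\[
2N\le\delta_d(D)+b_0(\ca U\cap\{x_d=t\})+b_0(\ca U\cap\{x_d=-t\}).
\]
If $d=1$, then $\ca U$ lies in a half-line, and it is bounded when $\kappa=0$. The last two terms then add up to at most $\kappa$ for large $t$. If $d\ge2$, then $\varphi$ is nonconstant on both hyperplanes, so both slices satisfy the hypotheses in dimension $d-1$. By induction the last two terms add up to at most $\kappa+\Delta(d-1,D)$. In either case $2N\le\kappa+\Delta(d,D)$.
\end{proof}

We apply this to the trace of the solution of a Lyapunov equation. The blow-up of such quadratic costs at the boundary of $\ca H$ is well known; see, e.g.,~\cite{FP}.

\begin{lemma}\label{lem:upperH}
For every real triplet $(A,B,C)$ with $m,p\le n$,
\[
b_0(\ca H)\le\frac{1+\Delta(mp,\,nq)}{2}\le\left(\frac{11\,n}{M}\right)^{mp}.
\]
\end{lemma}
\begin{proof}
Transposing the system if necessary, assume that $m=q$. We may assume that $\ca H\ne\emptyset$ and, after translating the gain, that $A$ is Hurwitz. If the characteristic polynomial does not depend on $K$, then $b_0(\ca H)=1$ and the first inequality holds. Otherwise Observation~\ref{obs:affine} provides hypothesis 2) of Proposition~\ref{prop:count}.

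For $K\in\ca H$, let $X_K\succ0$ be the unique solution of $A_KX+XA_K^\top+I=0$. If $w^*A_K=\lambda w^*$ and $\|w\|=1$, then $2\,\mathrm{Re}(\lambda)\,w^*X_Kw=-1$. Hence
\[
\tr X_K\ge\frac{1}{2|\alpha(A_K)|},
\]
and the sublevel sets of $K\mapsto\tr X_K$ are closed in $\bb R^{m\times p}$.

For $Y\in\bb R^{m\times n}$, let $\ca X(Y)$ be the unique solution of
\[
AX+XA^\top+I=BY+Y^\top B^\top .
\]
It is symmetric, affine in $Y$, and independent of $K$. The equation
\begin{equation}\label{eq:Y}
Y=KC\ca X(Y)
\end{equation}
is thus a square linear system $L(K)y=v(K)$ for the $D=nm$ entries $y$ of $Y$, with $L$ and $v$ affine in $K$.

Let $K\in\ca H$. If $Y$ solves~\eqref{eq:Y}, then $\ca X(Y)$ solves the Lyapunov equation of $A_K$, so $\ca X(Y)=X_K$ and $Y=KCX_K$. Conversely, $Y=KCX_K$ satisfies $\ca X(Y)=X_K$ and solves~\eqref{eq:Y}. The system has exactly one solution, so $L(K)$ is invertible. As $\tr\ca X(Y)$ is affine in $Y$, we have $\tr X_K=c_0+c^\top L(K)^{-1}v(K)$ for a constant $c_0$ and a constant vector $c$.

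Proposition~\ref{prop:count} with $d=mp$ now gives the first inequality. The second follows from Observation~\ref{obs:size}, since $D/d=n/M\ge1$ and $4e<11$.
\end{proof}

\begin{remark}
For $m=p=1$, Lemma~\ref{lem:upperH} reads $b_0(\ca H)\le(n+1)/2$, that is, $b_0(\ca H)\le\ceil{n/2}$. This is the continuous time bound of~\cite{BMM}. Adjacent stabilizing intervals, which need a separate analysis there, cause no difficulty here, because their sublevel sets have distinct endpoints.
\end{remark}

\subsection{Systems for which $\ca H$ has many components}
The construction has three ingredients, which we describe before giving the details.
\begin{enumerate}
\item We find a third order scalar loop with complex coefficients that is unstable for small real gains and stable for large real gains \emph{of either sign}.
\item We couple $\ell=m+p-1$ copies of this loop, running at different time scales, through a graded $\ell\times\ell$ matrix. In the limit, the gain seen by each copy is the ratio of the products along two consecutive antidiagonals of that matrix.
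\item We take one such block for each of $r+1$ thresholds, and merge the blocks into one real system by moving them to distant frequencies.
\end{enumerate}
We begin with the scalar loop. Put
\[
P(\sigma)=\sigma(\sigma-1)(\sigma+4),\qquad Q(\sigma)=(\sigma+1)^2,\qquad\psi_g=P+igQ\quad(g\in\bb R).
\]

\begin{proposition}\label{prop:scalar}
There are constants $0<g_-<g_+$ such that $\psi_g$ has a root with positive real part when $|g|\le g_-$, and has only roots with negative real part when $|g|\ge g_+$.
\end{proposition}
\begin{proof}
As $g\to0$, one root tends to $1$. As $|g|\to\infty$, we have $\psi_g/(ig)\to Q$, so two roots tend to $-1$ by Theorem~\ref{thm:zeros}. The three roots add up to $-3-ig$. Hence the real part of the third root also tends to $-1$.
\end{proof}

Next we introduce the graded matrices. For $\tau\in\bb M_\ell(\bb R)$, $\varepsilon>0$ and $1\le k\le\ell$, define
\[
T_\varepsilon(\tau)=\big(\varepsilon^{ab}\tau_{ab}\big)_{a,b=1}^{\ell},\qquad
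\pi_k(\tau)=(-1)^{k(k-1)/2}\prod_{a=1}^k\tau_{a,\,k+1-a},\qquad
W_k=\sum_{a=1}^ka(k+1-a),
\]
together with $\pi_0=1$ and $W_0=0$. The differences $\nu_k=W_k-W_{k-1}=k(k+1)/2$ are strictly increasing.

\begin{observation}\label{obs:minor}
Let $\ca I\subseteq\{1,\dots,\ell\}$ have $k$ elements. As $\varepsilon\to0$, the principal minor of $T_\varepsilon(\tau)$ indexed by $\ca I$ equals $\varepsilon^{W_k}(\pi_k(\tau)+O(\varepsilon))$ if $\ca I=\{1,\dots,k\}$, and is $O(\varepsilon^{W_k+1})$ otherwise. The estimates are uniform for bounded $\tau$.
\end{observation}
\begin{proof}
Write $\ca I=\{j_1<\dots<j_k\}$, so that $j_a\ge a$. The term of the minor that belongs to a permutation $\varsigma$ carries $\varepsilon$ to the power
\[
\sum_{a}j_aj_{\varsigma(a)}\ge\sum_aa\,\varsigma(a)\ge W_k .
\]
The first inequality is strict unless $\ca I=\{1,\dots,k\}$. The second is the rearrangement inequality, and it is strict unless $\varsigma(a)=k+1-a$ for all $a$. This permutation has sign $(-1)^{k(k-1)/2}$.
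\end{proof}

Reading the leading order of a determinant from an assignment problem is a standard device of min-plus perturbation theory; see~\cite{ABG}.\footnote{The idea of controlling an $m\times p$ matrix with $O(m+p)$ conditions, one antidiagonal after another, was suggested by Johnston's construction~\cite{Joh} in quantum information theory. No result of~\cite{ABG} or~\cite{Joh} is used below.} We now attach dynamics to these matrices. For a parameter $\gamma>0$, let
\[
F=\begin{pmatrix}0&1&0\\0&0&1\\0&4&-3\end{pmatrix},\qquad
u=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
w=i\gamma\begin{pmatrix}1\\2\\1\end{pmatrix}.
\]
Then $\det(\sigma I-F)=P(\sigma)$ and $H(\sigma)\coloneqq w^\top(\sigma I-F)^{-1}u=i\gamma Q(\sigma)/P(\sigma)$. Define the complex matrix of order $3\ell$
\begin{equation}\label{eq:Phi}
\Phi_\varepsilon(\tau)=\diag(\varepsilon^{\nu_1},\dots,\varepsilon^{\nu_\ell})\otimes F-T_\varepsilon(\tau)\otimes uw^\top .
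\end{equation}

\begin{proposition}\label{prop:scales}
Fix $\gamma>0$ and $\tau^*\in\bb M_\ell(\bb R)$ with $\pi_k(\tau^*)\ne0$ for $1\le k\le\ell$, and put $g_k=\gamma\,\pi_k(\tau^*)/\pi_{k-1}(\tau^*)$. As $\varepsilon\downarrow0$ and $\tau\to\tau^*$ jointly, the eigenvalues of $\Phi_\varepsilon(\tau)$, counted with multiplicity, are
\[
\varepsilon^{\nu_k}\big(\sigma+o(1)\big),
\]
where $k=1,\dots,\ell$ and $\sigma$ runs over the three roots of $\psi_{g_k}$.
\end{proposition}
\begin{proof}
Put $h_k(s)=w^\top(sI-\varepsilon^{\nu_k}F)^{-1}u=\varepsilon^{-\nu_k}H(\varepsilon^{-\nu_k}s)$, and abbreviate $T=T_\varepsilon(\tau)$. Since $T\otimes uw^\top=(I\otimes u)T(I\otimes w^\top)$, we have
\begin{equation}\label{eq:char}
\det(sI-\Phi_\varepsilon(\tau))=G(s)\prod_{k=1}^\ell\det(sI-\varepsilon^{\nu_k}F),
\end{equation}
where
\[
G(s)=\det\big(I+T\diag(h_1(s),\dots,h_\ell(s))\big)=\sum_{\ca I\subseteq\{1,\dots,\ell\}}\det T_{\ca I\ca I}\prod_{a\in\ca I}h_a(s).
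\]
Fix $j$ and substitute $s=\varepsilon^{\nu_j}\sigma$, with $\sigma$ in $\Omega=\bb C\setminus\{0,1,-4\}$. Then $\varepsilon^{\nu_j}h_a(s)=\theta H(\theta\sigma)$ with $\theta=\varepsilon^{\nu_j-\nu_a}$. Here $\theta\to0$ if $a<j$, and $\theta\to\infty$ if $a>j$. On every compact subset of $\Omega$ these functions have no poles for small $\varepsilon$, and they converge uniformly:
\[
\varepsilon^{\nu_j}h_a(\varepsilon^{\nu_j}\sigma)\longrightarrow
\begin{cases}
-i\gamma/(4\sigma),&a<j,\\
H(\sigma),&a=j,\\
i\gamma/\sigma,&a>j.
\end{cases}
\]
By Observation~\ref{obs:minor}, a term of $G$ with $|\ca I|=k$ is therefore $O(\varepsilon^{W_k-k\nu_j})$, with an extra factor $\varepsilon$ unless $\ca I=\{1,\dots,k\}$. The exponent $W_k-k\nu_j=\sum_{a=1}^k(\nu_a-\nu_j)$ takes its minimum exactly at $k=j-1$ and $k=j$. So only two terms survive in the limit, and
\[
\varepsilon^{j\nu_j-W_j}G(\varepsilon^{\nu_j}\sigma)\longrightarrow
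\left(\frac{-i\gamma}{4\sigma}\right)^{j-1}\big(\pi_{j-1}(\tau^*)+\pi_j(\tau^*)H(\sigma)\big)
=\left(\frac{-i\gamma}{4\sigma}\right)^{j-1}\pi_{j-1}(\tau^*)\,\frac{\psi_{g_j}(\sigma)}{P(\sigma)}
\]
locally uniformly on $\Omega$.

The three roots of $\psi_{g_j}$ lie in $\Omega$, because $g_j\ne0$ and $Q$ does not vanish at the roots of $P$. By Theorem~\ref{thm:zeros} and~\eqref{eq:char}, they give three eigenvalues of the stated form. These eigenvalues have modulus of exact order $\varepsilon^{\nu_j}$, so the triples obtained for different $j$ are disjoint for small $\varepsilon$. They account for all $3\ell$ eigenvalues.
\end{proof}

The last ingredient merges several systems that share a gain. It is the frequency separation device that L\"ofberg~\cite{Lof}, Barkai and Shames~\cite{BS} and Liu~\cite{Liu} use for single-input systems, and our realization follows the one in~\cite{Lof}. We need a version for complex MIMO blocks, but only on compact sets of gains, so we include the short proof.

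\begin{proposition}\label{prop:merge}
Let $(A_t,B_t,C_t)$, $t=0,\dots,r$, be complex triplets with $n_0$ states, $m$ inputs and $p$ outputs. There are real triplets $(A^\omega,B,C)$, $\omega>0$, with $2(r+1)n_0$ states such that
\[
\lim_{\omega\to\infty}\alpha(A^\omega-BKC)=\max_{0\le t\le r}\alpha(A_t-B_tKC_t),
\]
uniformly for $K$ in compact subsets of $\bb R^{m\times p}$.
\end{proposition}
\begin{proof}
Let $(A^\omega,B,C)$ be the real system whose states are the real and imaginary parts of ${\bf z}_0,\dots,{\bf z}_r\in\bb C^{n_0}$, where
\[
\dot{\bf z}_t=\big(A_t+i\omega(t+1)I\big){\bf z}_t+B_t{\bf u},\qquad
{\bf y}=\sum_{t=0}^r\big(C_t{\bf z}_t+\bar C_t\bar{\bf z}_t\big).
\]
In the coordinates $({\bf z}_t,\bar{\bf z}_t)$, the closed-loop matrix is $i\omega\Lambda+E(K)$. Its blocks are indexed by $\lambda\in\{\pm1,\dots,\pm(r+1)\}$, the matrix $\Lambda$ is block diagonal with blocks $\lambda I$, and $E(K)$ does not depend on $\omega$. As $K$ is real, the diagonal block $E_{\lambda\lambda}(K)$ is $A_t-B_tKC_t$ for $\lambda=t+1$ and its complex conjugate for $\lambda=-(t+1)$.

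Let $\omega\to\infty$ and $K\to K^*$, and fix $\lambda$. In the matrix $(i\omega\lambda+\sigma)I-i\omega\Lambda-E(K)$, divide each block row $\lambda'\ne\lambda$ by $i\omega(\lambda-\lambda')$. These rows tend to the corresponding rows of the identity matrix. The determinant therefore tends to $\det(\sigma I-E_{\lambda\lambda}(K^*))$, locally uniformly in $\sigma$. By Theorem~\ref{thm:zeros}, the closed loop has $n_0$ eigenvalues $i\omega\lambda+\sigma+o(1)$, where $\sigma$ runs over the eigenvalues of $E_{\lambda\lambda}(K^*)$.

For large $\omega$ these groups are disjoint, so they exhaust the spectrum. Taking real parts shows that $\alpha(A^\omega-BKC)\to\max_t\alpha(A_t-B_tK^*C_t)$. Since this holds along every convergent sequence of gains, the convergence is uniform on compact sets.
\end{proof}

We can now assemble the system.

\begin{lemma}\label{lem:lowerH}
Let $r\ge1$ be an integer and let $n\ge6(r+1)(m+p-1)$. Then some real triplet with $n$ states, $m$ inputs and $p$ outputs has $r^{mp}$ Hurwitz enclosures.
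\end{lemma}
\begin{proof}
Let $\ell=m+p-1$. We choose $\gamma$, $\varepsilon$ and $\omega$, in this order.

For $t\in\{0,\dots,r\}$ and $\xi\in\bb R^{m\times p}$, define $\tau^t(\xi)\in\bb M_\ell(\bb R)$ by
\[
\tau^t(\xi)_{ab}=\begin{cases}\xi_{ab}-t,&a\le m\text{ and }b\le p,\\1,&\text{otherwise,}\end{cases}
\]
and write $\pi_k^t(\xi)=\pi_k(\tau^t(\xi))$. The number $\xi_{ab}-t$ is a factor of $\pi^t_{a+b-1}(\xi)$, and $a+b-1\le\ell$. Hence
\begin{equation}\label{eq:nonzero}
\pi_k^t(\xi)\ne0\ \text{ for all }k,t\quad\Longleftrightarrow\quad\text{no entry of $\xi$ belongs to }\{0,\dots,r\}.
\end{equation}

\emph{The regions.} For each of the $r^{mp}$ arrays $J\in\{1,\dots,r\}^{m\times p}$, let $\ca Q_J$ be the cube $\prod_{a,b}[J_{ab}-1,J_{ab}]$, and let $\xi_J$ be its center. By~\eqref{eq:nonzero} we can fix $\gamma$ so large that
\begin{equation}\label{eq:centers}
\gamma|\pi_k^t(\xi_J)|\ge g_+|\pi_{k-1}^t(\xi_J)|\qquad\text{for all }J,\ 1\le k\le\ell,\ 0\le t\le r.
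\end{equation}
Define
\[
\ca R_J=\big\{\xi\in\ca Q_J:\ \gamma|\pi_k^t(\xi)|\ge g_-|\pi_{k-1}^t(\xi)|\ \text{ for }1\le k\le\ell,\ 0\le t\le r\big\}.
\]
This set is compact and contains $\xi_J$. Since $\pi_0^t=1$, induction on $k$ shows that no $\pi_k^t$ vanishes on $\ca R_J$. By~\eqref{eq:nonzero}, $\ca R_J$ lies in the interior of $\ca Q_J$. So the sets $\ca R_J$ are pairwise disjoint, and at each boundary point of $\ca R_J$ one of the defining inequalities is an equality.

\emph{The time scales.} Put $\beta_\varepsilon(\xi)=\max_t\alpha(\Phi_\varepsilon(\tau^t(\xi)))$. Proposition~\ref{prop:scales} applies with $\tau^*=\tau^t(\xi^*)$ for every $t$ and every $\xi^*\in\ca R_J$. If $\xi^*=\xi_J$, then all the numbers $|g_k|$ are at least $g_+$, by~\eqref{eq:centers}. Proposition~\ref{prop:scalar} then gives $\beta_\varepsilon(\xi_J)<0$ for all small $\varepsilon$. If $\xi^*\in\partial\ca R_J$, then $|g_k|=g_-$ for some $t$ and $k$. In this case there are a neighborhood of $\xi^*$ and an $\varepsilon_0>0$ such that $\beta_\varepsilon>0$ on that neighborhood for all $\varepsilon<\varepsilon_0$. Finitely many such neighborhoods cover the compact set $\bigcup_J\partial\ca R_J$. We can therefore fix one $\varepsilon>0$ with
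\begin{equation}\label{eq:signs}
\beta_\varepsilon(\xi_J)<0\quad\text{and}\quad\beta_\varepsilon>0\ \text{ on }\partial\ca R_J,\qquad\text{for all }J.
\end{equation}

\emph{The system.} The map $\xi\mapsto K(\xi)=(\varepsilon^{ab}\xi_{ab})$ is a linear bijection of $\bb R^{m\times p}$ onto itself, and it does not depend on $t$. Let $E_m$ and $E_p$ consist of the first $m$ and the first $p$ columns of the $\ell\times\ell$ identity matrix. Then $T_\varepsilon(\tau^t(\xi))=T_\varepsilon(\tau^t(0))+E_mK(\xi)E_p^\top$. By~\eqref{eq:Phi},
\[
\Phi_\varepsilon(\tau^t(\xi))=A_t-B_tK(\xi)C_t,\quad\text{where}\quad
A_t=\Phi_\varepsilon(\tau^t(0)),\quad B_t=E_m\otimes u,\quad C_t=E_p^\top\otimes w^\top .
\]
Apply Proposition~\ref{prop:merge} to these $r+1$ triplets, with $n_0=3\ell$. The function $\beta_\varepsilon$ is continuous, and~\eqref{eq:signs} consists of strict inequalities on compact sets. For large $\omega$, the sets $K(\ca R_J)$ are therefore Hurwitz enclosures of a real triplet with $6(r+1)\ell$ states. If $n$ is larger, we add decoupled states with eigenvalue $-1$, which does not change the sign of $\alpha(A_K)$.
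\end{proof}

\begin{example}
For $m=p=2$ we have $\ell=3$ and
\[
T_\varepsilon(\tau^t(\xi))=\begin{pmatrix}
\varepsilon(\xi_{11}-t)&\varepsilon^2(\xi_{12}-t)&\varepsilon^3\\
\varepsilon^2(\xi_{21}-t)&\varepsilon^4(\xi_{22}-t)&\varepsilon^6\\
\varepsilon^3&\varepsilon^6&\varepsilon^9
\end{pmatrix}.
\]
To leading order, its leading principal minors are $\varepsilon(\xi_{11}-t)$, $-\varepsilon^4(\xi_{12}-t)(\xi_{21}-t)$ and $-\varepsilon^{10}(\xi_{22}-t)$. Three scalar loops thus keep all four entries away from the threshold $t$. With $18(r+1)$ states we obtain at least $r^4$ components.
\end{example}

\subsection{The worst-case number of components of $\ca H$}
Combining the two lemmas gives the main result in continuous time.

\begin{theorem}\label{thm:H}
For all $1\le m,p\le n$,
\[
\left(\frac{n}{36M}\right)^{mp}\le N_{\ca H}(n,m,p)\le\frac{1+\Delta(mp,\,nq)}{2}\le\left(\frac{11\,n}{M}\right)^{mp}.
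\]
Moreover, if $r\ge1$ is an integer with $n\ge6(r+1)(m+p-1)$, then $\ca H$ has at least $r^{mp}$ bounded components for a nonempty open set of controllable and observable triplets with $B$ and $C$ of full rank.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upperH}. The last assertion follows from Lemma~\ref{lem:lowerH} and Observation~\ref{obs:encl}. For the lower bound, put $x=n/(6(m+p-1))$, so that $x/3>n/(36M)$. If $x\ge3$, take $r=\floor{x}-1>x-2\ge x/3$. If $x<3$, the claimed bound is less than one, while $N_{\ca H}(n,m,p)\ge1$.
\end{proof}

The lower bound in the display is uninformative when $M\ge n/36$. On a logarithmic scale, that range is covered as well.

\begin{corollary}\label{cor:H}
Let $n\ge36$. Then, uniformly for $1\le m,p\le n$,
\[
\log N_{\ca H}(n,m,p)=\Theta\!\left(mp\,\log\frac{2n}{M}\right).
\]
Furthermore,
\[
2^{\floor{n/36}^2}\le\max_{m,p}N_{\ca H}(n,m,p)\le11^{\,n^2}.
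\]
\end{corollary}
\begin{proof}
Put $y=n/M\ge1$. Since $11y\le(2y)^4$, Theorem~\ref{thm:H} gives the upper estimate of the logarithm. If $y\ge72$, then $y/36\ge(2y)^{1/8}$, and the theorem gives the lower estimate too.

Now let $m'=\min\{m,\floor{n/36}\}\ge m/72$ and $p'=\min\{p,\floor{n/36}\}\ge p/72$. As $18(m'+p'-1)\le n$, the case $r=2$ of the theorem gives a system with $m'$ inputs, $p'$ outputs and at least $2^{m'p'}$ components. Adding zero columns to $B$ and zero rows to $C$ multiplies $\ca H$ by a Euclidean space.\footnote{The padded matrices $B$ and $C$ need not have full rank. The definition of $N_{\ca H}$ allows this.} Hence $N_{\ca H}(n,m,p)\ge2^{m'p'}$. This gives the lower estimate of the logarithm for $y<72$, where $\log(2y)$ is bounded. It also gives the bound $2^{\floor{n/36}^2}$.

Finally, $(11n/M)^{mp}\le(11n/M)^{M^2}\le11^{n^2}$, because $M^2\log(11n/M)$ is increasing on $(0,n]$.
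\end{proof}

\begin{remark}
Many inputs and many outputs are both needed for this growth. Indeed, $M\log(11n/M)$ is also increasing on $(0,n]$, so Theorem~\ref{thm:H} gives $b_0(\ca H)\le11^{nq}$. In particular, no single-input construction can have more than $11^n$ components.
\end{remark}

\begin{remark}
Wang~\cite{Wan} proved that a generic triplet with $mp>n$ admits arbitrary pole placement by real static output feedback. For $m=p=\floor{n/36}$ and large $n$, the open set in Theorem~\ref{thm:H} therefore contains such triplets. Complete freedom in placing the poles is thus compatible with $2^{\Omega(n^2)}$ bounded components.
\end{remark}

\section{Components of the Set of Schur Stabilizing Feedback Gains}\label{sec:S}
We turn to discrete time and again start with the upper bound. The discrete Lyapunov equation is quadratic in the gain, so one more matrix of unknowns is needed before Proposition~\ref{prop:count} applies. The lower bound will follow from the continuous time one by discretization.

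\begin{lemma}\label{lem:upperS}
For every real triplet $(A,B,C)$ with $m,p\le n$,
\[
b_0(\ca S)\le\frac12\,\Delta\!\left(mp,\ nq+\frac{q(q+1)}2\right)\le\left(\frac{22\,n}{M}\right)^{mp}.
\]
\end{lemma}
\begin{proof}
Put $D=nq+q(q+1)/2\ge2$. As in Lemma~\ref{lem:upperH}, we may assume that $m=q$ and $\rho(A)<1$. If the characteristic polynomial does not depend on $K$, then $b_0(\ca S)=1\le D/2$ and the first inequality holds. Otherwise Observation~\ref{obs:affine} provides hypothesis 2) of Proposition~\ref{prop:count}, now with $\kappa=0$.

For $K\in\ca S$, let $X_K\succ0$ be the unique solution of $X=A_KXA_K^\top+I$. Testing this equation on a unit left eigenvector gives $\tr X_K\ge1/(1-\rho(A_K)^2)$. So the sublevel sets of $\tr X_K$ are closed in $\bb R^{m\times p}$.

For $Y\in\bb R^{m\times n}$ and symmetric $Z\in\bb M_m(\bb R)$, let $\ca X(Y,Z)$ be the unique solution of
\[
X-AXA^\top=I-BYA^\top-AY^\top B^\top+BZB^\top .
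\]
It is symmetric and affine in $(Y,Z)$. The equations
\begin{equation}\label{eq:YZ}
Y=KC\ca X(Y,Z),\qquad 2Z=YC^\top K^\top+KCY^\top
\end{equation}
form a square linear system $L(K)y=v(K)$ in the $D$ free entries $y$ of $(Y,Z)$, with $L$ and $v$ affine in $K$.

Let $K\in\ca S$. If $(Y,Z)$ solves~\eqref{eq:YZ} and $X=\ca X(Y,Z)$, then $Y=KCX$ and $Z=KCXC^\top K^\top$. Substitution gives $X=A_KXA_K^\top+I$, so $X=X_K$. Conversely, the pair $(KCX_K,\,KCX_KC^\top K^\top)$ solves~\eqref{eq:YZ}. Hence $L(K)$ is invertible and $\tr X_K=c_0+c^\top L(K)^{-1}v(K)$ with constant $c_0$ and $c$.

Proposition~\ref{prop:count} gives the first inequality. The second follows from Observation~\ref{obs:size}, since $mp\le D\le2nq$ and $8e<22$.
\end{proof}

\begin{remark}
For $m=p=1$, Lemma~\ref{lem:upperS} reads $b_0(\ca S)\le\frac12\Delta(1,n+1)=(n+1)/2$. This is the discrete time bound $\ceil{n/2}$ of~\cite{BMM}.
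\end{remark}

\begin{lemma}\label{lem:lowerS}
If $(A,B,C)$ has $N$ Hurwitz enclosures, then $(I+\eta A,\eta B,C)$ has $N$ Schur enclosures for all small $\eta>0$.
\end{lemma}
\begin{proof}
The new closed-loop matrix is $I+\eta A_K$, and $|1+\eta\lambda|^2=1+2\eta\,\mathrm{Re}(\lambda)+\eta^2|\lambda|^2$. On the boundary of each Hurwitz enclosure we therefore have $\rho(I+\eta A_K)>1$ for every $\eta>0$. Choose one Hurwitz stabilizing gain in each enclosure. For small $\eta$, these finitely many gains all satisfy $\rho(I+\eta A_K)<1$.
\end{proof}

\begin{theorem}\label{thm:S}
For all $1\le m,p\le n$,
\[
\left(\frac{n}{36M}\right)^{mp}\le N_{\ca S}(n,m,p)\le\frac12\,\Delta\!\left(mp,\ nq+\frac{q(q+1)}2\right)\le\left(\frac{22\,n}{M}\right)^{mp}.
\]
If $r\ge1$ is an integer with $n\ge6(r+1)(m+p-1)$, then $\ca S$ has at least $r^{mp}$ bounded components for a nonempty open set of controllable and observable triplets with $B$ and $C$ of full rank. For $n\ge36$ we also have
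\[
\log N_{\ca S}(n,m,p)=\Theta\!\left(mp\,\log\frac{2n}{M}\right),\qquad
2^{\floor{n/36}^2}\le\max_{m,p}N_{\ca S}(n,m,p)\le22^{\,n^2}.
\]
\end{theorem}
\begin{proof}
The upper bounds in the first display are Lemma~\ref{lem:upperS}. The open set is provided by Lemmas~\ref{lem:lowerH} and~\ref{lem:lowerS} together with Observation~\ref{obs:encl}. The remaining statements follow from these two facts exactly as in Theorem~\ref{thm:H} and Corollary~\ref{cor:H}, with $22y\le(2y)^5$ in place of $11y\le(2y)^4$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We have extended the SISO bound $\ceil{n/2}$ to an explicit bound for unconstrained static output feedback with $m\le n$ inputs and $p\le n$ outputs. A matching construction shows that the $(mp)$th root of the worst-case number of components is of order $n/\max\{m,p\}$. A search that moves continuously through stabilizing gains may therefore need $2^{\Theta(n^2)}$ initial points to visit every component.

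These are worst-case statements. Our examples fill an open set, but they use widely separated time scales and their components can be very thin. It would be of interest to know how many components a well-conditioned or a random system has. We also leave open the best constants in~\eqref{eq:main}, and the order of growth for minimal systems with $B$ and $C$ of full rank when $m+p$ is close to $n$.

\end{document}
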